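\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\Dat}{\mathcal{D}}
\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\mLambda}{\mathbf{\Lambda}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{The Sensitivity of a Kernel Two-Sample Test:\\
A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel two-sample test can be made differentially private by adding noise to
its statistic, provided one knows how far a single observation can move that
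statistic. The main theorem of Raj, Law, Sejdinovic and Park (2018) gives a
bound on this sensitivity, by a long calculation with matrix inverses. That
bound is false as printed, so it cannot be reproved. We give counterexamples
with the Gaussian kernel for both normalizations of the statistic that appear
in their paper. In its place we determine the exact sensitivity under the same
norm bound on the features. The proof takes half a page: we project the data
onto one direction and compare two fractions. The same inequality proves the
printed bound, with a smaller constant, for the uncentred quadratic form. It
also yields a private release of the statistic that keeps the chi-squared null
limit.
\end{abstract}

\section{Introduction}

A published test statistic can reveal information about the people whose
records produced it. \emph{Differential privacy} \cite{dwork} limits this
leakage by adding noise in proportion to the \emph{global sensitivity} of the
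statistic, the largest change that one record can cause. The guarantee is only
as sound as the bound on that sensitivity.

In \emph{kernel two-sample testing}, the mean embedding and smooth
characteristic function tests \cite{chwialkowski,jitkrittum} apply a
regularized Hotelling statistic to bounded feature vectors. Raj et al.\
\cite{raj} proposed private versions of these tests. Their principal technical
result, \cite[Theorem 3.1]{raj}, bounds the sensitivity of the statistic. Its
proof uses two Sherman--Morrison expansions, an eigendecomposition and a series
of Frobenius norm estimates. Later, Dunsche et al.\ \cite{dunsche} privatized
Hotelling's statistic through its means and covariances, which avoids this
sensitivity altogether. Kim and Schrab \cite{kim} obtained sharp sensitivities
for the plug-in maximum mean discrepancy, which involves no inverse covariance,
and used the test of \cite{raj} as a baseline. We know of no other proof of
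\cite[Theorem 3.1]{raj} and of no earlier correction.\footnote{All statements
about \cite{raj} refer to the arXiv text. We have not examined the proceedings
version or the accompanying code.}

Our aim is a simpler proof of that theorem. \emph{This is impossible for the
statement as printed, because it is false.} We prove instead the best statement
that its norm bound allows, namely a formula for the sensitivity that is exact
for every sample size, dimension and regularization parameter. Being an
equality, it implies the printed bound in every case where that bound follows
from the norm bound. The proof uses only the Cauchy--Schwarz inequality and
scalar arithmetic.

The ingredients are classical. Writing Hotelling's statistic as the largest
squared $t$-statistic over all projections goes back to Roy \cite{roy}.
Bounding the sensitivity of a maximum one direction at a time is standard; see
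\cite[Example 1]{kim} for its use in kernel testing. The sensitivities of a
scalar mean and variance are also standard. Our private release adds noise on
a logarithmic scale, as in \cite{haney,mcglinchey,fitzsimons}. What we add is
the counterexample, and the observation that for this statistic the scalar
estimates lose nothing.

Sec.~\ref{sec:background} fixes notation and recalls the printed bound.
Sec.~\ref{sec:tc} states the exact sensitivity, the failure of the printed
bound and the private release. Sec.~\ref{sec:null} treats the null
distribution, and Sec.~\ref{sec:example} gives a counterexample that can be
checked by hand. The proofs are in the appendix; the main one is
Appendix~\ref{app:main}.

\section{Background}\label{sec:background}

\paragraph{Mean embedding and smooth characteristic function tests}
Let $n\ge2$. From samples $\{\vx_i\}_{i=1}^n\sim P$ and
$\{\vy_i\}_{i=1}^n\sim Q$, both tests form the differences
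$\vz_i=\phi(\vx_i)-\phi(\vy_i)\in\mathbb R^J$ for a fixed bounded feature map
$\phi$. In the mean embedding (ME) test,
$\phi(\vx)=(k(\vx,T_1),\dots,k(\vx,T_J))^\top$ for test locations $T_j$ and a
kernel with $|k|\le\kappa/2$. The smooth characteristic function test uses
weighted sines and cosines. As in \cite{raj}, we assume only that
\begin{equation}\label{eq:ball}
\|\vz_i\|_2\le R,\qquad R=\kappa\sqrt J .
\end{equation}
The mean, covariance and second-moment matrix are
\[
\vw_n=\frac1n\sum_{i=1}^n\vz_i,\qquad
\mSigma_n=\frac1{n-1}\sum_{i=1}^n(\vz_i-\vw_n)(\vz_i-\vw_n)^\top,\qquad
\mLambda_n=\frac1{n-1}\sum_{i=1}^n\vz_i\vz_i^\top .
\]
For a deterministic $\gamma=\gamma_n>0$, the statistic for testing
$\mathbf H_0:P=Q$ is
\begin{equation}\label{eq:stat}
s_n=n\,\vw_n^\top(\mSigma_n+\gamma\mI)^{-1}\vw_n .
\end{equation}

\paragraph{Differential privacy}
Datasets $\Dat,\Dat'$ are \emph{neighbours} if they differ at one index $i$.
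This includes changing $\vx_i$ alone or $\vy_i$ alone. A mechanism $\mathcal M$
is $(\epsilon,\delta)$-DP if
$\Pr(\mathcal M(\Dat)\in E)\le e^\epsilon\Pr(\mathcal M(\Dat')\in E)+\delta$
for all neighbours and all events $E$. For a real function $f$ of
$(\vz_1,\dots,\vz_n)$, let $GS(f)$ be the supremum of $|f(\Dat)-f(\Dat')|$ over
all neighbouring lists of vectors that satisfy \eqref{eq:ball}. This bounds the
sensitivity for any particular feature map. If $GS(f)\le\Delta$, then $f$ plus
independent Laplace noise of scale $\Delta/\epsilon$ is $(\epsilon,0)$-DP
\cite{dwork}, and so is any fixed function of that sum.

\paragraph{The printed bound}
According to \cite[Theorem 3.1]{raj}, the sensitivity of the statistic is
\begin{equation}\label{eq:printed}
B_n=\frac{4R^2\sqrt J}{n\gamma}\Big(1+\frac{R^2}{n-1}\Big),
\end{equation}
with $\gamma$ taken below the smallest eigenvalue of $\mLambda_n$. The proof
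there treats $B_n$ as an upper bound, and so do we. The factor $n$ in
\eqref{eq:stat} is present in equation (1) of \cite{raj} and in the proof, but
absent from the sentence that introduces the theorem. We therefore consider
both $s_n$ and $s_n/n$.

\section{Trusted-curator setting}\label{sec:tc}

Here a curator holds both samples and publishes a noisy version of $s_n$.

\subsection{Sensitivity of the test statistic}

Our main result needs no condition on the eigenvalues of $\mLambda_n$.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $J\ge1$ and $\gamma>0$, and assume \eqref{eq:ball}.
\begin{enumerate}
\item[(a)] The sensitivity of the test statistic is exactly
\[
GS(s_n)=\frac{4R^2}{\gamma+4R^2/n}\Big(1-\frac1n+\frac{R^2}{\gamma}\Big).
\]
\item[(b)] The uncentred form
$q_n=\vw_n^\top(\mLambda_n+\gamma\mI)^{-1}\vw_n$ satisfies
$GS(q_n)\le 4R^2/(n\gamma)\le B_n$.
\end{enumerate}
\end{theorem}

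The proof is in Appendix~\ref{app:main}. Part (a) replaces
\cite[Theorem 3.1]{raj}. For fixed $\gamma$ it shows that $GS(s_n)$ tends to
$4R^2/\gamma+4R^4/\gamma^2$, whereas $B_n\to0$. It also shows that
$GS(s_n/n)\le B_n$ holds precisely when
\[
\frac{nR^2+(n-1)\gamma}{n\gamma+4R^2}\le\sqrt J\Big(1+\frac{R^2}{n-1}\Big),
\]
for instance when $1+R^2/\gamma\le\sqrt J$. Part (b) concerns the quadratic
form to which \cite[Appendix B]{raj} tries to reduce the problem. The printed
constant is valid for that form, but $q_n$ is not the test statistic.

\subsection{Failure of the printed bound}

The extremal vectors in Theorem~\ref{thm:main} need not come from a given
kernel or satisfy the eigenvalue condition. The next result, proved in
Appendix~\ref{app:counter}, shows that neither restriction saves
\eqref{eq:printed}.

\begin{proposition}\label{prop:counter}
Consider the ME test with a Gaussian kernel of any fixed bandwidth and any
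$J\ge1$ distinct test locations. There is $\alpha>0$ with the following
property. For every $\gamma>0$ and every multiple $n\ge2J$ of $J$, there are
datasets $\Dat,\Dat'$ that differ in a single $\vx_i$, both have
$\mLambda_n\succeq\alpha\mI$, and satisfy
\[
s_n(\Dat)-s_n(\Dat')\ge\frac{\alpha^2}{\gamma\,(\gamma+\alpha J/n)} .
\]
\end{proposition}

Let $n\to\infty$ along multiples of $J$, with $\gamma_n\to0$ as prescribed in
\cite{raj}. Eventually $\gamma_n<\alpha$, so the eigenvalue condition holds.
Since $nB_n=O(1/\gamma_n)$, the gap above divided by $nB_n$ tends to infinity.
Hence \eqref{eq:printed} fails by an unbounded factor for both $s_n$ and
$s_n/n$.

This affects privacy. Add centred Gaussian noise to either statistic, with
standard deviation a fixed multiple of $B_n$. The output exceeds the midpoint
of the two noiseless values with probability tending to $1$ under $\Dat$ and to
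$0$ under $\Dat'$. So for fixed $\epsilon$ and $\delta<1$, the release is not
$(\epsilon,\delta)$-DP once $n$ is large.

Two steps in \cite[Appendix B]{raj} are invalid. The proof uses
$\|\vw_n\|_2^2\le R^2/n^2$, although $\|\vw_n\|_2^2$ can equal $R^2$. Also, the
Sherman--Morrison denominator in its inequality I should be
$1-\frac n{n-1}\vw_n^\top(\mLambda_n+\gamma\mI)^{-1}\vw_n$, which can be near
zero, but it is written with a plus sign.

\subsection{Perturbing the test statistic}

Additive noise calibrated to Theorem~\ref{thm:main}(a) gives privacy, but it
does not shrink as $n$ grows. On a logarithmic scale, much less noise is
needed.

\begin{theorem}\label{thm:log}
Let $\rho=2R/\sqrt{n\gamma}$. Then
$GS\big(\log(1+\sqrt{s_n})\big)\le\log(1+\rho)$. Consequently, if $\eta$ is
independent Laplace noise of scale $\log(1+\rho)/\epsilon$, then
\begin{equation}\label{eq:release}
\tilde s_n=\Big(\max\big\{(1+\sqrt{s_n})\,e^{\eta}-1,\;0\big\}\Big)^2
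\end{equation}
is $(\epsilon,0)$-DP.
\end{theorem}

The proof is in Appendix~\ref{app:log}.

\section{Analysis of null distributions}\label{sec:null}

The printed bound is used in \cite[Theorem 5.2]{raj} to conclude that the
privately perturbed statistic keeps its null limit. That amount of noise does
preserve the limit, but we have seen that it does not give privacy. The release
\eqref{eq:release} has both properties.

\begin{theorem}\label{thm:null}
Fix $\phi$ and $\epsilon$, and let the pairs $(\vx_i,\vy_i)$ be i.i.d.\ with
$\operatorname{Cov}(\vz_1)$ nonsingular. Suppose that $\gamma_n\to0$ and
$n\gamma_n\to\infty$. Under $\mathbf H_0$, both $s_n$ and $\tilde s_n$ converge
in distribution to $\chi^2_J$. If $\mathbb E\vz_1\ne0$, both tend to infinity
in probability.
\end{theorem}

The proof is in Appendix~\ref{app:null}. The theorem covers the rate
$\gamma_n\asymp n^{-1/4}$ recommended in \cite{raj}. It is asymptotic, and we
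make no claim about chi-squared thresholds in finite samples. The limit theorem
for a perturbed mean and covariance, \cite[Theorem 5.1]{raj}, is a direct
application of Slutsky's theorem. It does not use \eqref{eq:printed} and is
unaffected by our counterexamples.

\section{Numerical example}\label{sec:example}

Take $n=10^4$ and $\gamma=10^{-3}$, values used in the experiments of
\cite{raj}. Use the Gaussian kernel $k(x,y)=2^{-(x-y)^2}$ on $\mathbb R$ with
the single location $T_1=0$, so that $J=1$ and $\kappa=R=2$.

Let $\Dat$ have $x_i=0$ and $y_i=1$ for all $i$. Every $z_i$ is then $1/2$.
Obtain $\Dat'$ by changing $x_n$ to $1$, which makes $z_n=0$. The mean becomes
$(n-1)/(2n)$ and the variance becomes $1/(4n)$. Both datasets have
$\mLambda_n\ge1/4>\gamma$, and
\[
s_n(\Dat)-s_n(\Dat')=\frac n{4\gamma}-\frac{(n-1)^2}{4n\gamma+1}
=2\,500\,000-\frac{9999^2}{41}>61\,463 .
\]
Thus $s_n$ moves by more than $61\,463$ and $s_n/n$ moves by more than $6.14$.
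The printed bound is $B_n=1.6\,(1+4/9999)<1.61$.

\section{Conclusion}

The sensitivity bound of \cite{raj} does not hold as printed. The correct value
is found by projecting onto one direction, where only a scalar mean and
variance have to be controlled. That value does not vanish as the sample grows.
Perturbing $\log(1+\sqrt{s_n})$ nevertheless gives a private statistic with the
original null limit.

\newpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\mM$ be $\mSigma_n$ for part (a) and $\mLambda_n$ for part (b). The
Cauchy--Schwarz inequality for the inner product defined by $\mM+\gamma\mI$
gives
\begin{equation}\label{eq:max}
F:=\vw_n^\top(\mM+\gamma\mI)^{-1}\vw_n
=\max_{\|\vu\|_2=1}\frac{(\vu^\top\vw_n)^2}{\vu^\top\mM\vu+\gamma}.
\end{equation}
Let $\Dat,\Dat'$ be neighbours, labelled so that $F(\Dat)\ge F(\Dat')$, and fix
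a maximizer $\vu$ for $\Dat$. Put $a=|\vu^\top\vw_n|\le R$ and
$v=\vu^\top\mM\vu+\gamma\ge\gamma$. Define $a',v'$ from $\Dat'$ with the same
$\vu$.

The numbers $t_i=\vu^\top\vz_i$ lie in $[-R,R]$, and
\[
\vu^\top\vw_n=\frac1n\sum_it_i,\qquad
\vu^\top\mSigma_n\vu=\frac1{n(n-1)}\sum_{i<j}(t_i-t_j)^2,\qquad
\vu^\top\mLambda_n\vu=\frac1{n-1}\sum_it_i^2 .
\]
Replacing one $t_i$ changes the three sums by at most $2R$, $4R^2(n-1)$ and
$R^2$ respectively. With $h=2R/n$ and $c=4R^2/n$, we therefore have in both
cases
\begin{equation}\label{eq:scalar}
a'\ge a-h,\qquad v'\le v+c .
\end{equation}
Let $b=\max\{a-h,0\}$. By \eqref{eq:max} and \eqref{eq:scalar},
$F(\Dat')\ge b^2/(v+c)$. Also $0\le a-b\le h$, and $a+b\le2R-h$ because
$h\le R$. So $a^2-b^2\le h(2R-h)=c\,(1-1/n)$, and
\begin{equation}\label{eq:key}
F(\Dat)-F(\Dat')\le\frac{a^2}v-\frac{b^2}{v+c}
=\frac{a^2-b^2+ca^2/v}{v+c}
\le\frac c{v+c}\Big(1-\frac1n+\frac{a^2}v\Big).
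\end{equation}

(a) Use $a\le R$ and $v\ge\gamma$ in \eqref{eq:key} and multiply by $n$ to get
the upper bound. For equality, let every $\vz_i$ in $\Dat$ be $R\ve$ for a unit
vector $\ve$, and obtain $\Dat'$ by negating one of them. Then $\Dat'$ has mean
$(R-h)\ve$ and covariance $c\,\ve\ve^\top$, so
\[
F(\Dat)-F(\Dat')=\frac{R^2}\gamma-\frac{(R-h)^2}{\gamma+c}
=\frac c{\gamma+c}\Big(1-\frac1n+\frac{R^2}\gamma\Big).
\]

(b) Here $v\ge\gamma+a^2$, since $\sum_it_i^2\ge na^2$. The right side of
\eqref{eq:key} is thus at most
$\frac c{\gamma+a^2}\big(1+\frac{a^2}\gamma\big)=\frac c\gamma$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
A Gaussian Gram matrix at distinct points is nonsingular, so
$\phi(T_1),\dots,\phi(T_J)$ is a basis of $\mathbb R^J$. Since $\phi(\vy)\to0$
as $\|\vy\|_2\to\infty$, we can fix $\vy$ such that the vectors
$\vb_j=\phi(T_j)-\phi(\vy)$ also form a basis. There are then a unit vector
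$\vu$ and $r>0$ with $\vu^\top\vb_j=r$ for all $j$. Choose $\alpha\in(0,r^2]$
with $\frac1{2J}\sum_j\vb_j\vb_j^\top\succeq\alpha\mI$.

Write $n=JN$ with $N\ge2$. In $\Dat_0$, let every $\vy_i$ equal $\vy$, and let
the $\vx_i$ consist of $N$ copies of each $T_j$. For $j=1,\dots,J$, obtain
$\Dat_j$ from $\Dat_{j-1}$ by replacing one copy of $T_j$ with $\vy$. This
turns one feature difference $\vb_j$ into $0$. All these datasets satisfy
$\mLambda_n\succeq\frac{N-1}{n-1}\sum_j\vb_j\vb_j^\top\succeq\alpha\mI$.

Let $F_j=s_n(\Dat_j)/n$ and $p=J/n$, and let $\vw,\mSigma$ be the mean and
covariance of $\Dat_0$. Along $\vu$, this dataset has mean $r$ and variance
$0$, so $F_0\ge\alpha/\gamma$ by \eqref{eq:max}. Passing from $\Dat_0$ to
$\Dat_J$ multiplies both $\vw_n$ and $\mLambda_n$ by $1-p$. Since
$\mSigma_n=\mLambda_n-\frac n{n-1}\vw_n\vw_n^\top$, we get
\[
\mSigma_n(\Dat_J)+\gamma\mI
=(1-p)\Big(\mSigma+\frac{np}{n-1}\vw\vw^\top\Big)+\gamma\mI
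\succeq(1-p)\big(\mSigma+\gamma\mI+p\,\vw\vw^\top\big).
\]
The function $x/(1+px)$ is increasing on $[0,\infty)$, so \eqref{eq:max} gives
$F_J\le(1-p)F_0/(1+pF_0)\le F_0/(1+pF_0)$. One of the $J$ replacements
therefore lowers $s_n$ by at least
\[
\frac nJ(F_0-F_J)\ge\frac{F_0^2}{1+pF_0}
\ge\frac{\alpha^2}{\gamma(\gamma+\alpha p)} .
\]
The last step uses $F_0\ge\alpha/\gamma$ and the fact that $x^2/(1+px)$ is
increasing on $[0,\infty)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}, with $\mM=\mSigma_n$. By
\eqref{eq:scalar}, $a\le a'+h$ and
$v'/v\le1+c/\gamma=1+\rho^2\le(1+\rho)^2$. By \eqref{eq:max},
$n(a')^2/v'\le s_n(\Dat')$. Hence
\[
\sqrt{s_n(\Dat)}=\frac{\sqrt n\,a}{\sqrt v}
\le\sqrt{\frac{v'}v}\;\frac{\sqrt n\,a'}{\sqrt{v'}}
+\frac{\sqrt n\,h}{\sqrt\gamma}
\le(1+\rho)\sqrt{s_n(\Dat')}+\rho .
\]
Add $1$ and take logarithms to obtain the sensitivity bound. Privacy follows
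because $\tilde s_n$ is a fixed function of $\log(1+\sqrt{s_n})+\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:null}}\label{app:null}

\begin{proof}
Since $n\gamma_n\to\infty$, we have $\rho\to0$, so $\eta\to0$ in probability.
By the law of large numbers,
$\mSigma_n+\gamma_n\mI\to\operatorname{Cov}(\vz_1)$ in probability.

Under $\mathbf H_0$ we have $\mathbb E\vz_1=0$. The central limit theorem and
Slutsky's theorem show that $(s_n,\eta)$ converges in distribution to $(S,0)$
with $S\sim\chi^2_J$. The right side of \eqref{eq:release} is continuous in
$(s_n,\eta)$ and equals $s_n$ at $\eta=0$. So $\tilde s_n$ converges in
distribution to $S$ as well.

If $\mathbb E\vz_1\ne0$, then $s_n/n$ converges in probability to a positive
constant. By \eqref{eq:release}, $\tilde s_n/n$ has the same limit.
\end{proof}

\end{document}
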